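# Nexus of Similarity within Knowledge Bases: Characterizations by Merging Variables and One Reduction for Five Decision Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

Amendola, Manna and Ricioppo (2023) describe what some tuples of a knowledge base have in common by nearly connected conjunctive formulas. They prove that a most specific such formula always exists. Assuming bounded predicate arity and polynomial-time summaries, they also classify the associated reasoning tasks. We give shorter proofs of both results. Existence follows by merging variables that take the same values. The lower bounds for all five decision tasks follow from one reduction, which starts from Boolean formulas and replaces a system of nine reductions. It works for tuples of every positive arity and uses only unary and binary predicates, whose number grows with the input.

## 1 Introduction

Asked what the Danube and the Rhine have in common, one may answer that both are rivers. A better answer is that both are rivers crossing a place in Europe. It is natural to wonder whether such answers can be refined forever, and how hard it is to tell which other entities fit all of them.

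Amendola, Manna and Ricioppo (2023), hereinafter AMR, formalized these questions. They call the shared properties *nexus of similarity*, and a formula expressing all of them a *characterization*. Their main theorem says that every *unit*, a table of entities without repeated columns, has a characterization. On this basis they determine the complexity of five decision tasks, for bounded predicate arity and polynomial-time summaries.

Both arguments take some work. For existence, AMR build a direct product, clone some of its atoms, translate its elements into three kinds of terms and prune the result. For hardness, they give six reductions, one of which rests on three further reductions by ten Cate and Dalmau (2012; 2015). We show that a pigeonhole argument suffices for the first purpose and a single reduction for the second. The following example will accompany the definitions.

**Example 1.** Suppose that three rivers are summarized by these facts:

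- isa(Danube, river), crosses(Danube, Vienna), partOf(Vienna, Europe);
- isa(Rhine, river), crosses(Rhine, Basel), partOf(Basel, Europe);
- isa(Nile, river), crosses(Nile, Cairo), partOf(Cairo, Africa).

Let $\mathbf U_0=\{\langle\mathsf{Danube}\rangle,\langle\mathsf{Rhine}\rangle\}$. Up to trivial atoms, this unit is characterized by
$$x\leftarrow \mathsf{isa}(x,\mathsf{river}),\ \mathsf{crosses}(x,y),\ \mathsf{partOf}(y,\mathsf{Europe}).$$
Adding $\mathsf{crosses}(x,z)$ gains nothing. Like $y$, the variable $z$ stands for Vienna in one summary and for Basel in the other, so the two variables can be merged. ∎

Section 2 recalls the framework. Section 3 proves the *existence theorem* (Theorem 1 of AMR) and recovers their canonical characterization with its size bound. Sections 4 and 5 present *expansions* and the *reasoning tasks*. Section 6 proves the *complexity classification* (Theorems 4–10 of AMR), with the two functional tasks treated in the appendix. Sections 7 and 8 discuss earlier work and the scope of the proofs. No result of AMR is assumed.

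## 2 Knowledge Modelling

The framework is that of AMR. We write $[m]$ for $\{1,\dots,m\}$.

### 2.1 Relational Structures

A *term* is a constant or a variable. A *structure* $S$ is a set of atoms $p(t_1,\dots,t_r)$ with $r\geq1$, and its *domain* $\mathbb D_S$ is the set of its terms. A *homomorphism* from $S$ to $S'$ is a map $\mathbb D_S\to\mathbb D_{S'}$ that sends atoms of $S$ to atoms of $S'$. It need not fix constants unless we say so.

A *dataset* is a finite nonempty structure without variables that contains $\top(c)$ for every $c$ in its domain. The *direct product* of some datasets has the Cartesian product of their domains as its domain. It contains an atom exactly when each projection of that atom lies in the corresponding factor.

### 2.2 Selective Knowledge Bases and Units

A *selective knowledge base* $\mathcal K=(D,\varsigma)$ consists of a dataset and a computable *summary selector*. The selector assigns to each tuple $\tau$ over $\mathbb D_D$ a dataset $\varsigma(\tau)\subseteq D$, its *summary*, whose domain contains the entries of $\tau$. The *identity selector* always returns $D$. We write $\omega$ for the largest predicate arity in $D$.

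An $n$-ary *unit*, for $n\geq1$, is a nonempty set of $n$-tuples over $\mathbb D_D$ which, written as rows, have no two equal columns. Adding $n$-tuples to a unit gives a unit.

### 2.3 Explanations and their Instances

A *formula* has the form $x_1,\dots,x_n\leftarrow\beta_1,\dots,\beta_s$, where the $\beta_i$ are atoms and each *free* variable $x_j$ occurs in one of them. We always use the distinct free variables $x_1,\dots,x_n$. Nothing is lost, since a formula that repeats a free variable in its head cannot hold of all tuples of a unit. We identify a formula $\varphi$ with its set of atoms, so its size is $|\varphi|$.

Within a set of atoms, an atom is *anchored* if a chain of atoms, each sharing a term with the next, leads from it to an atom containing a free variable. An *explanation*, or nearly connected formula, is a formula whose atoms are all anchored. Chains survive unions and substitutions. Hence a finite union of explanations is an explanation, and so is the image of an explanation under a map fixing the free variables.

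A *witness* of $\varphi$ at a tuple $\tau$ is a homomorphism from $\varphi$ to $\varsigma(\tau)$ that fixes constants and sends each $x_j$ to $\tau[j]$. The tuples at which $\varphi$ has a witness are its *instances*, and they form the set $\mathit{inst}(\varphi)$.

We write $\psi\longrightarrow\varphi$ if some homomorphism from $\psi$ to $\varphi$ fixes constants and free variables. By composition, this implies $\mathit{inst}(\varphi)\subseteq\mathit{inst}(\psi)$. Two formulas are *equivalent* if the arrow holds both ways. The *core* of a formula is an equivalent formula of least size. It is unique up to isomorphism (Chandra and Merlin 1977).

## 3 Nexus Characterizations

Fix $\mathcal K$ and an $n$-ary unit $\mathbf U=\{\tau_1,\dots,\tau_m\}$. Put $S_i=\varsigma(\tau_i)$ and $V=\mathbb D_{S_1}\times\dots\times\mathbb D_{S_m}$.

**Definition 1.** An explanation $\varphi$ *interprets* $\mathbf U$ if $\mathbf U\subseteq\mathit{inst}(\varphi)$. It *characterizes* $\mathbf U$ if, in addition, every interpretation $\psi$ of $\mathbf U$ with $\varphi\longrightarrow\psi$ satisfies $\psi\longrightarrow\varphi$.

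**Theorem 1.** *Every unit has an interpretation $\varphi$ such that $\psi\longrightarrow\varphi$ for all its interpretations $\psi$. In particular, every unit has a characterization.*

*Proof.* Call an interpretation of $\mathbf U$ *small* if it has at most $|V|$ non-free variables. One example is $\{\top(x_1),\dots,\top(x_n)\}$. Up to renaming there are finitely many small interpretations, because their predicates and constants occur in $D$. Rename their non-free variables apart and let $\varphi$ be their union. Their witnesses at $\tau_i$ agree on free variables and constants, so they combine into a witness of $\varphi$. Thus $\varphi$ interprets $\mathbf U$.

Let $\psi$ be any interpretation, with witnesses $g_1,\dots,g_m$ at $\tau_1,\dots,\tau_m$. Merge the non-free variables $y$ that have the same vector $(g_1(y),\dots,g_m(y))\in V$. The resulting explanation $\psi'$ inherits the witnesses, so it is a small interpretation. Hence $\psi\longrightarrow\psi'\longrightarrow\varphi$. ∎

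Algorithms need a shorter characterization, which we get by naming the merged variables in advance. Form a table with $m$ rows and the following labelled columns:

- $(\tau_1[j],\dots,\tau_m[j])$, labelled $x_j$, for each $j\in[n]$;
- $(c,\dots,c)$, labelled $c$, for each constant $c$ that occurs in every $S_i$;
- each remaining vector of $V$, labelled by a fresh variable.

Let $h_i$ send each label to its entry in row $i$. An atom over the labels is *valid* if $h_i$ sends it into $S_i$ for every $i$. Let $\mathit{can}(\mathbf U)$ consist of the anchored members of the set of valid atoms.

Up to variable names, this is the *canonical characterization* of AMR. Their cloned atoms arise when a free variable and a constant label equal columns. Its core is denoted by $\mathit{core}(\mathbf U)$.

**Example 2.** For $\mathbf U_0$, only four columns occur in anchored atoms.

| | $x$ | river | Europe | $y$ |
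|---|---|---|---|---|
| $h_1$ | Danube | river | Europe | Vienna |
| $h_2$ | Rhine | river | Europe | Basel |

They give the formula of Example 1, together with four $\top$-atoms. ∎

**Proposition 1.** *The formula $\mathit{can}(\mathbf U)$ has the property stated in Theorem 1, and $|\mathit{can}(\mathbf U)|\le 2^\omega\prod_{i\in[m]}|S_i|$.*

*Proof.* Each $\top(x_j)$ is valid, and the chain of an anchored atom consists of anchored atoms. So $\mathit{can}(\mathbf U)$ is an explanation, and $h_i$ gives a witness at $\tau_i$.

Take $\psi$ and $g_1,\dots,g_m$ as above. The constants of $\psi$ occur in every $S_i$, so they are labels. Let $\rho$ fix them and the free variables, and send every other variable $y$ to a label of $(g_1(y),\dots,g_m(y))$. Since $h_i\circ\rho=g_i$, the explanation $\rho(\psi)$ consists of valid atoms. It is therefore contained in $\mathit{can}(\mathbf U)$.

Finally, $\mathbf U$ has no repeated column, so each vector has at most two labels. A valid atom is determined by its $m$ images and a choice of label for each of its at most $\omega$ arguments. ∎

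## 4 The Essential Expansion

**Definition 2.** A unit is *definable* if it equals $\mathit{inst}(\psi)$ for some explanation $\psi$. The *essential expansion* $\mathit{ess}(\mathbf U)$ is the intersection of all definable units containing $\mathbf U$.

Equivalently, $\mathit{ess}(\mathbf U)$ consists of the tuples that are instances of every interpretation of $\mathbf U$.

**Proposition 2.** *For all $n$-tuples $\tau,\tau'$ over $\mathbb D_D$:*

1. *$\mathit{ess}(\mathbf U)=\mathit{inst}(\mathit{can}(\mathbf U))$;*
2. *$\mathbf U$ is definable if and only if $\mathit{ess}(\mathbf U)=\mathbf U$;*
3. *$\mathit{ess}(\mathbf U\cup\{\tau\})\subseteq\mathit{ess}(\mathbf U\cup\{\tau'\})$ if and only if $\tau\in\mathit{ess}(\mathbf U\cup\{\tau'\})$.*

*Proof.* By Proposition 1, $\mathit{inst}(\mathit{can}(\mathbf U))$ is the least definable unit containing $\mathbf U$. This gives (1) and (2). Likewise, $\mathit{ess}(\mathbf U\cup\{\tau'\})$ is a definable unit containing $\mathbf U$. It therefore contains $\mathit{ess}(\mathbf U\cup\{\tau\})$ exactly when it contains $\tau$. ∎

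## 5 Key Reasoning Tasks

Every task receives $\mathcal K$, $\mathbf U$ and, where needed, $n$-tuples $\tau,\tau'\notin\mathbf U$. Write $E=\mathit{ess}(\mathbf U\cup\{\tau\})$ and $E'=\mathit{ess}(\mathbf U\cup\{\tau'\})$.

| Problem | Task |
|---|---|
| CAN | compute $\mathit{can}(\mathbf U)$ |
| CORE | compute $\mathit{core}(\mathbf U)$ |
| DEF | decide whether $\mathbf U$ is definable |
| ESS | decide whether $\tau\in\mathit{ess}(\mathbf U)$ |
| SIM | decide whether $E=E'$ |
| INC | decide whether $E$ and $E'$ are incomparable under inclusion |
| PREC | decide whether $E\subsetneq E'$ |

AMR distinguish three cases. In the *general* case, $\omega$ is bounded by a constant and summaries are computed within a fixed polynomial time bound. The *medial* case also bounds $|\mathbf U|$ by a constant. The *agile* case further bounds the size of summaries by a constant.

## 6 Computational Analysis

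We establish upper bounds (UBs) and lower bounds (LBs). Hardness refers to polynomial-time many-one reductions.

### Elements of Complexity Theory

The class DP consists of the differences of two NP languages, and DEXP of the differences of two NEXP languages. The prefix F marks a class of functions. In FPSPACE, the output tape does not count towards the space bound.

A *dependency quantified Boolean formula* (DQBF) $\Psi$ consists of universal variables $u_1,\dots,u_q$, existential variables $y$ with dependency sets $\Delta_y\subseteq\{u_1,\dots,u_q\}$, and a set of clauses. We may assume that it has at least one clause and one variable. It is *true* if each $y$ can be replaced by a Boolean function of $\Delta_y$ so that all clauses hold under every assignment to the universal variables.

The lower bounds for the decision tasks use just two classical facts.

- Deciding whether a DQBF is true is NEXP-complete (Peterson and Reif 1979; see Chen et al. 2022 for short proofs). Clause form is no restriction, since each subformula can be named by an existential variable that depends on all universal ones.
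- For $q=0$ the problem is satisfiability of a set of clauses, which is NP-complete (Cook 1971).

### Canonical and Core Characterizations

**Theorem 2.** *In the general case, CAN is in $\mathrm{FPSPACE}\setminus\mathrm{FP}^{\mathrm{PH}}$ and CORE is in $\mathrm{FEXP}^{\mathrm{NP}}\setminus\mathrm{FP}^{\mathrm{PH}}$. In the medial case, CAN is in FP, while CORE is in $\mathrm{FP}^{\mathrm{NP}}$ and is not in FP unless $\mathrm P=\mathrm{NP}$. In the agile case, both are in FP.*

The proof uses standard arguments and is given in the appendix. Nothing below depends on it.

### Decision Problems

**Theorem 3.** *The decision tasks have the following complexity.*

| Problem | General | Medial | Agile |
|---|---|---|---|
| ESS, SIM | NEXP-complete | NP-complete | in P |
| DEF, INC | coNEXP-complete | coNP-complete | in P |
| PREC | DEXP-complete | DP-complete | in P |

*For every fixed $k\ge1$, all LBs hold for $k$-ary units with at least two tuples, the identity selector and $\omega=2$, with no bound on the number of predicates. The medial LBs hold for $|\mathbf U|=2$.*

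We first describe the reduction. Its idea is that a DQBF is true when one can consistently pick a true literal for each clause under each assignment. Such a choice is a homomorphism out of a direct product.

From a DQBF $\Psi$, define datasets $A_0,\dots,A_q,B$ by the table below. Besides $\top$, they have a predicate $\mathsf{in}_C$ for each clause $C$, a predicate $\mathsf{ok}_\ell$ for each universal literal $\ell$, and a predicate $\mathsf{agree}_y$ for each existential variable $y$. We call these the *predicates of $\Psi$*. The complement of $\ell$ is written $\bar\ell$.

| | $A_0$ | $A_i$ for $i\in[q]$ | $B$ |
|---|---|---|---|
| domain | the clauses | $\{u_i,\neg u_i\}$ | all literals |
| $\mathsf{in}_C(a)$ holds | iff $a=C$ | always | iff $a\in C$ |
| $\mathsf{ok}_\ell(a)$ holds | always | iff $a\ne\bar\ell$ | iff $a\ne\bar\ell$ |
| $\mathsf{agree}_y(a,b)$ holds | always | iff $a=b$ or $u_i\notin\Delta_y$ | iff $(a,b)\ne(y,\neg y)$ |

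Let $P$ be the direct product of $A_0,\dots,A_q$.

**Lemma 1.** *$\Psi$ is true if and only if there is a homomorphism from $P$ to $B$.*

*Proof.* An element of $P$ is a pair $(C,\alpha)$ of a clause and an assignment to the universal variables. In $P$, the predicate $\mathsf{in}_C$ marks the pairs with clause $C$, and $\mathsf{ok}_\ell$ marks those whose assignment makes $\ell$ true. The predicate $\mathsf{agree}_y$ relates two pairs when their assignments agree on $\Delta_y$. So a homomorphism from $P$ to $B$ is exactly a choice of literals $f(C,\alpha)\in C$ such that:

- (a) if $f(C,\alpha)$ is universal, then it is true under $\alpha$;
- (b) $y$ and $\neg y$ are never chosen under assignments that agree on $\Delta_y$.

If $\Psi$ is true, fix functions showing this, and choose a true literal of each clause under each assignment. Then (a) and (b) hold.

Conversely, given $f$, make $y$ true under $\alpha$ exactly when $y$ is chosen for some clause under some assignment that agrees with $\alpha$ on $\Delta_y$. This is a function of $\Delta_y$. By (a) and (b), every literal $f(C,\alpha)$ is then true under $\alpha$. ∎

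Now take two DQBFs $\Psi,\Psi'$ and an arity $k\geq1$. Build $A_0,\dots,A_q,B$ from $\Psi$ and $A'_0,\dots,A'_{q'},B'$ from $\Psi'$. Rename so that all domains are disjoint and the predicates of $\Psi$ differ from those of $\Psi'$. Extend each of these datasets $X$ to a *block* in two steps.

1. Let every predicate of the other DQBF hold on all tuples over $\mathbb D_X$.
2. Add fresh constants $r^X_1,\dots,r^X_k$, the *roots*, with the atoms $\top(r^X_j)$ and $\mathsf{has}_j(r^X_j,a)$ for all $j\in[k]$ and $a\in\mathbb D_X$.

The symbol $\mathbb D_X$ continues to denote the domain without the roots. Let $D$ be the union of the blocks, equipped with the identity selector. Writing $\tau_X=\langle r^X_1,\dots,r^X_k\rangle$, put
$$\mathbf U=\{\tau_{A_0},\dots,\tau_{A_q},\ \tau_{A'_0},\dots,\tau_{A'_{q'}}\},\qquad \tau=\tau_B,\qquad\tau'=\tau_{B'}.$$
This input is built in polynomial time, and $\mathbf U$ is a unit with $q+q'+2$ tuples.

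**Lemma 2.** *We have $\mathit{ess}(\mathbf U)\subseteq\mathbf U\cup\{\tau,\tau'\}$. Moreover, the following are equivalent:*

1. *$\Psi$ is true;*
2. *$\tau\in\mathit{ess}(\mathbf U)$;*
3. *$\tau\in\mathit{ess}(\mathbf U\cup\{\tau'\})$.*

*The same holds with $(\Psi,\tau)$ and $(\Psi',\tau')$ exchanged.*

*Proof.* The instances of the explanation $\{\mathsf{has}_1(x_1,z),\dots,\mathsf{has}_k(x_k,z)\}$ are exactly the tuples $\tau_X$. This gives the inclusion. Since the construction is symmetric, it remains to prove the equivalence for $\Psi$.

(1)⇒(2). Let $f$ be a homomorphism from $P$ to $B$, given by Lemma 1, and let $\psi$ interpret $\mathbf U$. The atoms of $\psi$ are anchored and the blocks share no constant, so a witness at $\tau_X$ maps all of $\psi$ into the block of $X$. As $|\mathbf U|\geq2$, it follows that $\psi$ has no constants.

Let $g_i$ be a witness at $\tau_{A_i}$. For each variable $t$ of $\psi$, put $g(t)=(g_0(t),\dots,g_q(t))$ and
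$$h(t)=\begin{cases}f(g(t))&\text{if } g(t)\in\mathbb D_P,\\ r^B_j&\text{if } g(t)=(r_j^{A_0},\dots,r_j^{A_q}),\\ \text{any element of }\mathbb D_B&\text{otherwise.}\end{cases}$$
Then $h(x_j)=r_j^B$, and $h$ sends every atom of $\psi$ into $D$:

- For $\top$-atoms this holds because $D$ is a dataset.
- For $\mathsf{has}_j(t,t')$, the vector $g(t)$ consists of the $j$-th roots and $g(t')\in\mathbb D_P$. So $h(t)=r^B_j$ and $h(t')\in\mathbb D_B$.
- Any other atom has a predicate of $\Psi$ or of $\Psi'$, and these never involve roots. So $g$ sends its terms into $\mathbb D_P$. For a predicate of $\Psi$, the image under $g$ is an atom of $P$, which $f$ preserves. A predicate of $\Psi'$ holds everywhere on $\mathbb D_B$.

Thus $h$ is a witness of $\psi$ at $\tau$.

(2)⇒(3). Every interpretation of $\mathbf U\cup\{\tau'\}$ interprets $\mathbf U$.

(3)⇒(1). Regard the elements of $P$ as non-free variables, and add $\mathsf{has}_j(x_j,e)$ to $P$ for all $j\in[k]$ and $e\in\mathbb D_P$. The result is an explanation. Projecting onto $A_i$ gives a witness at $\tau_{A_i}$. For a primed dataset $X$, sending all of $\mathbb D_P$ to one element of $\mathbb D_X$ gives a witness at $\tau_X$.

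So the explanation interprets $\mathbf U\cup\{\tau'\}$, and by (3) it has a witness at $\tau$. The $\mathsf{has}_1$-atoms force this witness to send $\mathbb D_P$ into $\mathbb D_B$. Its restriction is a homomorphism from $P$ to $B$, and Lemma 1 applies. ∎

*Proof of Theorem 3.* (UBs) The table of Section 3 has at most $2|D|^m$ columns, so there are at most $|D|(2|D|^m)^\omega$ atoms to test for validity. A graph search then finds the anchored ones. Hence $\mathit{can}(\mathbf U)$ is computable in exponential time, and in polynomial time when $m$ is bounded.

By Proposition 2(1), we can decide ESS by guessing a witness of $\mathit{can}(\mathbf U)$. This puts ESS in NEXP in the general case and in NP in the medial case. In the agile case there are only boundedly many maps to try.

By Proposition 2(2), the complement of DEF is decided in the same way after guessing a tuple outside $\mathbf U$. In the agile case these tuples can be enumerated in polynomial time: the columns of $\mathbf U$ are distinct, so $n\le|V|$ is bounded.

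By Proposition 2(3), each of $E\subseteq E'$ and $E'\subseteq E$ is an ESS question about a unit with $m+1$ tuples. SIM asks that both hold, INC that both fail, and PREC that only the first holds. The remaining bounds follow, as NP and NEXP are closed under union and intersection.

(LBs) By Lemma 2 and Proposition 2, the input built from $\Psi$ and $\Psi'$ behaves as follows.

| Problem | The answer is yes exactly when |
|---|---|
| ESS | $\Psi$ is true |
| SIM | $\Psi$ and $\Psi'$ are both true |
| DEF, INC | $\Psi$ and $\Psi'$ are both false |
| PREC | $\Psi$ is true and $\Psi'$ is false |

Taking $\Psi'$ to be a copy of $\Psi$ gives the general LBs for ESS, SIM, DEF and INC. For PREC, let $L_1,L_2\in\mathrm{NEXP}$. From a word $w$, compute DQBFs $\Psi$ and $\Psi'$ that are true exactly when $w\in L_1$ and $w\in L_2$, respectively. The answer is then yes exactly when $w\in L_1\setminus L_2$.

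With NP in place of NEXP, the same argument works with $q=q'=0$. Then $|\mathbf U|=2$, which gives the medial LBs. ∎

## 7 Related Work

### 7.1 Nexus of Similarity

The framework and the statements reproved here are due to AMR, as is the idea of comparing two tuples by two membership tests. They reduce the product homomorphism problem and 3-colourability separately to ESS, and then transfer hardness to each of the other four tasks.

Two of our statements are slightly stronger than theirs. Their LBs for PREC require $k\ge2$, and their medial LB for CORE assumes $\mathrm{NP}\ne\mathrm{coNP}$. These comparisons concern the 2023 paper. Amendola, Manna and Ricioppo (2024) and Amendola et al. (2025) extend the framework to knowledge bases with ontologies, and the latter obtains tractability under a weaker bound on summaries. We do not treat those extensions.

### 7.2 Generalization, Definability and Products

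Naming a variable after the vector of its values goes back at least to the least general generalizations of Plotkin (1970). It also underlies the product construction of most specific fitting queries (ten Cate et al. 2023). The merging step in Theorem 1 is the pigeonhole form of this classical idea, for which we claim no novelty. Its advantage here is that constants and connectedness need no separate construction.

Willard (2010) proved that primitive positive definability is coNEXP-complete, using tilings. The closest predecessor of our reduction is that of ten Cate and Dalmau (2012; 2015). They encode a tiling by a product of two-element structures, pass to a single relation, and then pass to directed graphs. We borrow from them the use of one two-element factor per bit, and the use of roots over a disjoint union. Choosing one literal per clause comes from the reduction of satisfiability to clique by Karp (1972).

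In the appendix, the prime cycles and the algorithms follow AMR. The use of a graph together with a triangle is a standard argument about cores (see Fagin, Kolaitis and Popa 2005).

## 8 Discussion and Conclusion

Three observations account for the shorter proofs. First, existence needs only finiteness, which merging provides. Second, agreement on a dependency set is already a product relation. No grid or binary successor has to be encoded, and dropping the universal variables gives the medial case. Third, two DQBFs do not interfere when the predicates of each hold everywhere on the other's datasets. One input therefore serves all five decision tasks.

Our reduction uses a growing number of predicates, which the theorems of AMR permit. Their longer route also gives hardness of ESS over a fixed signature, a refinement that we do not reprove. We also leave aside their structural theorem on expansion graphs and the exact size formula for their family of large cores.

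## Appendix: Proof of Theorem 2

(UBs) Name each fresh variable by its column. An atom over the labels then has polynomial length, and its validity is testable in polynomial time. Whether it is anchored can be decided by guessing a chain one atom at a time. This takes polynomial space, since $\mathrm{NPSPACE}=\mathrm{PSPACE}$ (Savitch 1970). Enumerating all atoms puts CAN in FPSPACE. For bounded $m$ there are polynomially many atoms, so graph search puts CAN in FP.

For CORE, start with $\varphi=\mathit{can}(\mathbf U)$. While some atom $\beta\in\varphi$ satisfies $\varphi\longrightarrow\varphi\setminus\{\beta\}$, delete it. Each deletion preserves equivalence. The final formula has least size: if an equivalent $\chi$ were smaller, the composite $\varphi\longrightarrow\chi\longrightarrow\varphi$ would miss an atom. The procedure makes $O(|\mathit{can}(\mathbf U)|^2)$ queries to an NP oracle, which gives the general and medial bounds. In the agile case, $|\mathit{can}(\mathbf U)|$ is bounded by Proposition 1, so no oracle is needed.

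(LBs) Both constructions use the identity selector, and we leave the $\top$-atoms implicit.

For the general case, take disjoint directed cycles whose lengths are the first $m\ge2$ primes $p_1,\dots,p_m$. Since $p_m=O(m^2)$, this dataset has size polynomial in $m$. Let $\mathbf U$ be a unary unit with one vertex from each cycle. By the Chinese remainder theorem, $\mathit{can}(\mathbf U)$ is a directed cycle through $x_1$ on $p_1\cdots p_m\ge2^m$ variables. Its only endomorphism fixing $x_1$ is the identity, so it is its own core. The outputs of CAN and CORE are thus too long for $\mathrm{FP}^{\mathrm{PH}}$.

For the medial case, we use the NP-completeness of 3-colourability (Garey, Johnson and Stockmeyer 1976). Given a simple graph $G$, let $H$ be the disjoint union of $G$ and a triangle, encoded by a symmetric predicate $\mathsf{edge}$. Take fresh constants $r,r',o$. Add $\mathsf{has}(r,v)$ for every vertex $v$ of $H$, together with $\mathsf{has}(r',o)$ and $\mathsf{edge}(o,o)$. For $\mathbf U=\{\langle r\rangle,\langle r'\rangle\}$, the formula $\mathit{can}(\mathbf U)$ is a copy of $H$ on non-free variables, with $\mathsf{has}(x_1,v)$ for each of them.

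If $G$ is 3-colourable, this formula is equivalent to its part on $x_1$ and the triangle. Every endomorphism of that part is bijective, so it is the core. Conversely, the core is isomorphic to a subset of $\mathit{can}(\mathbf U)$ and therefore has no loops. If it has at most three non-free variables, the homomorphism from $\mathit{can}(\mathbf U)$ to it 3-colours $G$. Counting the variables of the core thus decides 3-colourability, so CORE is not in FP unless $\mathrm P=\mathrm{NP}$. ∎
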